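# Ordinal Embedding with Flawed Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many flawed comparisons can be tolerated in ordinal embedding of random points on a sphere. There are $n$ items on $\mathbb S^d$, and each takes part in order $\lambda$ random distance comparisons. An adversary reverses up to $\gamma\lambda$ answers at every item. The problem is to locate every item up to an isometry. Let $K=\max\{1,\log n/\log\lambda\}$. Once $\gamma$ exceeds the sampling fluctuation, the minimax error of the worst-located item is shown to be of order $\min\{1,\gamma K^d\}$ for triplet comparisons. For quadruple comparisons and $d\ge2$, it is of order $\min\{1,\gamma e^{\Theta(K)}\}$. Both rates are attained in polynomial time for fixed $d$. With polylogarithmically many comparisons per item, triplets tolerate an inverse-polylogarithmic fraction of flaws, while $O(\log n)$ flaws per item defeat every method based on quadruples.

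## 1 Introduction

Representations of items are often learned from comparisons. A *triplet* asks whether item $i$ is closer to $j$ than to $k$. A *quadruple* asks whether $i$ and $j$ are closer together than $k$ and $l$. Ordinal embedding turns the answers into points. When the answers come from crowd workers or automatic labelers, some are wrong, and the mistakes need not be independent.

Consistency theory for ordinal embedding assumes either correct answers or independent random errors. Arias-Castro (2017) closes his study of the noiseless problem by asking how many flawed comparisons can be tolerated. The aim of this paper is to answer that question for uniformly random unit vectors, where comparing distances is the same as comparing cosine similarities. As in the noiseless theory, every item has to be located. The flaws must therefore be limited item by item, since otherwise one item could receive all of them.

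**Results.** Each item takes part in order $\lambda\ge\log^3 n$ random comparisons, of which at most $\gamma\lambda$ are flawed. Write

$$K=\max\Big\{1,\frac{\log n}{\log\lambda}\Big\},$$

and suppose that

$$\gamma\ge\sqrt{\frac{\log n}{\min\{\lambda,n\}}}.\tag{1}$$

A spectral method has root mean square error $O(\gamma)$ for both kinds of comparison (Theorem 1). The maximum error behaves differently. We give an algorithm (Theorem 4) and a lower bound for all algorithms (Theorem 8), which together show that the minimax maximum error is of order

$$\min\{1,\gamma K^d\}\ \text{ for triplets},\qquad \min\{1,\gamma e^{\Theta(K)}\}\ \text{ for quadruples with } d\ge2 .$$

In particular, when $\lambda\ge\log^{2d+1}n$, all items can be located consistently from triplets if and only if $\gamma K^d\to0$ (Corollary 12).

**Illustrative Example.** Suppose that item $i$ is almost the midpoint of $j$ and $k$, and slightly closer to $j$. Slide $i$ a distance $s$ toward $k$. To preserve the answer to the triplet, one of $j,k$ must move by almost $s$. In a quadruple, three other items can share the adjustment, and each can move by a fraction of $s$.

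An adversary can displace one item, displace its neighbors slightly less, and continue for order $K$ layers of the comparison hypergraph. It then reports the answers of the displaced configuration. With quadruples, the displacement can decay geometrically from layer to layer. With triplets, reducing it from $s$ to $(1-\delta)s$ changes the nearly collinear, nearly tied triplets, which make up a fraction of order $s\delta^d$. Keeping this fraction below $\gamma$ permits a displacement of order $\gamma m^d$ when $m$ layers remain. To turn this picture into a lower bound, the displaced points must again be exactly independent and uniform. We arrange this with divergence-free flows.

**Related Work.** Kleindessner and von Luxburg (2014) and Arias-Castro (2017) prove uniform consistency from correct comparisons. Ellenberg and Jain (2019) study the rates, and Coda and Arias-Castro (2026) study uniqueness on the sphere. Jain, Jamieson and Nowak (2016) and Ghosh, Chen and Yue (2019) treat independent noise and bound errors averaged over items. Alon et al. (2024) allow arbitrary labels, but their goal is to predict further comparisons. We know of no earlier bound on the maximum location error under adversarial flaws.

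The per-item corruption model is the one used for camera location recovery by Hand, Lee and Voroninski (2018). Recovering points on a sphere from the degree-one eigenspace of a kernel matrix follows Araya Valdivia and De Castro (2019). Cleaning up a spectral estimate by expansion goes back to Alon and Kahale (1997). Our analysis raises an error threshold slightly at each step while a set of items changes size geometrically. This is the chaining argument of Simons and Yao (1999) for the Bradley–Terry model, developed for sparse graphs by Han et al. (2020) and for sparse bipartite graphs by Chen, Hartline and Zoeter (2023).

## 2 Model

Fix $d\ge1$. The positions $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and $\rho$ denotes geodesic distance. Let $r=3$ for triplets and $r=4$ for quadruples. Throughout, $\log^3n\le\lambda\le n^{r-1}$ and $0<\gamma\le1$.

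**Definition (Comparison Hypergraph).** A comparison is an ordered $r$-tuple of distinct items. The hypergraph $H$ of asked comparisons contains each one with probability $\lambda/n^{r-1}$, independently of the others and of $x$.

**Definition (Answer).** The true answer to $(i,j,k)$ is $+1$ if $\rho(x_i,x_j)<\rho(x_i,x_k)$, and item $i$ is called its anchor. The true answer to $(i,j,k,l)$ is $+1$ if $\rho(x_i,x_j)<\rho(x_k,x_l)$. In all other cases the true answer is $-1$.

**Definition (Adversary).** An adversary sees $(x,H)$ and reverses the answers to some asked comparisons, which are called flawed. It may randomize. Every item must belong to at most $\gamma\lambda$ flawed comparisons.

**Definition (Uniform Error).** An embedding rule knows $d,\lambda,\gamma$ and maps $H$ and the reported answers to $y\in(\mathbb S^d)^n$. Its uniform error is

$$\Delta(y,x)=\min_{O\in\mathrm O(d+1)}\ \max_i\ \rho(y_i,Ox_i).$$

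The minimax error $\mathrm{Err}_r$ is the infimum over rules of the supremum over adversaries of $\mathbb E\,\Delta(y,x)$.

The function $\Delta$ is a pseudometric. Constants $c,C,C_0,\dots$ are positive and depend only on $d$, and $n$ is sufficiently large. "With high probability" (w.h.p.) means with probability $1-O(1/n)$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm.

## 3 Method

The method has two parts. An initial embedding locates most items, and a refinement locates the rest.

If $\lambda>n$, first keep each asked comparison independently with probability $n/\lambda$. By the Chernoff bound and (1), w.h.p. every item then belongs to at most $2\gamma n$ flawed comparisons. We continue with $(n,2\gamma)$ in place of $(\lambda,\gamma)$, which leaves $K=1$ unchanged. In describing and analyzing the method, we therefore assume $\lambda\le n$.

### 3.1 Initial Embedding

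Let $M_{ij}$ be the sum of the reported answers to the asked comparisons that begin with $(i,j)$. An *averaging step* simultaneously replaces every $y_i$ by the normalization of $\sum_jM_{ij}y_j$. A zero vector is normalized to an arbitrary unit vector.

> **Algorithm 1: Initial embedding**
> 1. Let $U\in\mathbb R^{n\times(d+1)}$ contain orthonormal eigenvectors for the $d+1$ largest eigenvalues of $\bar M=(M+M^\top)/(2\lambda)$.
> 2. Let $y_i^0$ be the normalized $i$th row of $U$.
> 3. Apply one averaging step to $y^0$ and return the result $y$.

### 3.2 Refinement

Let $L=\lceil4K\rceil$.

**Quadruples.** Apply $L$ further averaging steps to $y$.

**Triplets.** We keep a set $F_i$ of candidate positions for every item. Let $\mathcal N\subset\mathbb S^d$ be a set of $O(\gamma^{-d})$ points such that every point of the sphere is within $\gamma$ of $\mathcal N$. Consider a triplet with anchor $i$ whose reported answer says that $j$ is the nearer item and $k$ the farther one. It *rejects* $v\in\mathcal N$ if $F_j$ and $F_k$ are nonempty and

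$$\min_{z\in F_j}\rho(v,z)>\max_{z\in F_k}\rho(v,z)+4\gamma .$$

> **Algorithm 2: Refinement for triplets**
> 1. Set $F_i=\{v\in\mathcal N:\rho(v,y_i)\le(C_0+1)\gamma\}$, with $C_0$ from Theorem 1.
> 2. Repeat $L$ times: simultaneously replace every $F_i$ by the set of all $v\in\mathcal N$ rejected by at most $2\gamma\lambda$ asked triplets with anchor $i$.
> 3. Return any point of $F_i$ for item $i$, or an arbitrary point if $F_i$ is empty.

For fixed $d$, both algorithms run in polynomial time under (1).

## 4 Theory

Sections 4.1 and 4.2 assume (1) and $\lambda\le n$. Their high-probability events depend only on $(x,H)$, so their conclusions hold simultaneously for all admissible sets of flaws.

### 4.1 Accuracy of the Initial Embedding

**Theorem 1 (Most Items Are Located).** *There are constants $\gamma_0,C_0$ such that, if $\gamma\le\gamma_0$, then w.h.p. some orthogonal matrix $O$ satisfies*

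$$\frac1n\sum_i\rho(y_i^0,Ox_i)^2\le C\gamma^2,$$

*and $\rho(y_i,Ox_i)\le C_0\gamma$ for all but at most $\gamma n/30$ items.*

To prove the theorem, we compare $M$ with a kernel matrix. For independent uniform $z,z'$, let $f(t)=2\Pr[\langle z,z'\rangle<t]-1$, and set $G_{ij}=f(\langle x_i,x_j\rangle)/n$. By the Funk–Hecke formula, the kernel $f(\langle\cdot,\cdot\rangle)$ acts on spherical harmonics of degree $\ell$ by the scalar

$$\kappa_\ell=c_d\int_{-1}^1f(t)P_\ell(t)(1-t^2)^{d/2-1}\,dt.$$

Here $P_\ell$ is the Gegenbauer polynomial for $\mathbb S^d$ with $P_\ell(1)=1$, and $c_d(1-t^2)^{d/2-1}$ is the density of $\langle z,z'\rangle$.

Define $M^*$ in the same way as $M$, but with the true answers. Let $N_{ij}$ count the asked comparisons that begin with $(i,j)$. Let $Z$ be the matrix with rows $\sqrt{(d+1)/n}\,x_i^\top$.

**Lemma 2 (Concentration).** *W.h.p.,*

$$\|M^*/\lambda-G\|+\|N/\lambda-\mathbf 1\mathbf 1^\top/n\|+\|Z^\top Z-I\|\le C\gamma,$$

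*and for every $i$,*

$$\Big|\sum_jG_{ij}x_j-\kappa_1x_i\Big|+\Big|\frac1\lambda\sum_jM^*_{ij}x_j-\kappa_1x_i\Big|\le C\gamma,\qquad \sum_jN_{ij}\le2\lambda .$$

*Proof.* Condition on $x_i,x_j$ with $i\ne j$. The average true answer over all comparisons beginning with $(i,j)$ has mean $f(\langle x_i,x_j\rangle)$. Changing one other position changes it by $O(1/n)$. By McDiarmid's inequality, w.h.p. all these averages are within $C\sqrt{\log n/n}\le C\gamma$ of their means. Hence $\mathbb E[M^*\mid x]/\lambda-G$ has absolute row and column sums $O(\gamma)$. The same holds for $\mathbb EN/\lambda-\mathbf 1\mathbf 1^\top/n$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that independent centered $n\times n$ matrices $X_e$ of norm at most one satisfy

$$\Pr\Big[\Big\|\sum X_e\Big\|\ge t\Big]\le2n\,e^{-t^2/(2v+2t/3)},\qquad v=\max\Big\{\Big\|\sum\mathbb EX_eX_e^\top\Big\|,\Big\|\sum\mathbb EX_e^\top X_e\Big\|\Big\}.$$

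Given $x$, it applies to the centered versions of $M^*$ and $N$ with $v\le\lambda$. Their norms are therefore at most $C\sqrt{\lambda\log n}\le C\gamma\lambda$ w.h.p.

Hoeffding's inequality gives the claims about $Z^\top Z$ and $\sum_jG_{ij}x_j$, because $\mathbb E[f(\langle x_i,z\rangle)z\mid x_i]=\kappa_1x_i$. The remaining two claims follow from the scalar Bernstein inequality given $x$ and the bound on the row sums. ∎

**Lemma 3 (Spectral Gap).** *There is a constant $\kappa'<\kappa_1$ such that w.h.p. $\|G-\kappa_1ZZ^\top\|\le\kappa'$.*

*Proof.* Gegenbauer's equation reads

$$\big((1-t^2)^{d/2}P_\ell'\big)'=-\ell(\ell+d-1)(1-t^2)^{d/2-1}P_\ell,$$

and $P_\ell'(1)=\ell(\ell+d-1)/d$. Integration by parts gives, for $\ell\ge1$,

$$\kappa_\ell=\frac{c_d}{d}\int_{-1}^1f'(t)(1-t^2)^{d/2}\,\frac{P_\ell'(t)}{P_\ell'(1)}\,dt .$$

The last ratio is the normalized Gegenbauer polynomial of degree $\ell-1$ for $\mathbb S^{d+2}$. Its modulus is at most one, and it is nonconstant for $\ell\ge2$. Since $f'>0$, we get $|\kappa_\ell|<\kappa_1$ for $\ell\ge2$. Also $\kappa_0=0$ because $f$ is odd, and $\kappa_\ell\to0$ because the kernel is square integrable. Thus $\kappa_*=\max_{\ell\ne1}|\kappa_\ell|<\kappa_1$.

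Let $\eta=(\kappa_1-\kappa_*)/4$. Choose a polynomial $p$ within $\eta$ of $f(t)-\kappa_1(d+1)t$ on $[-1,1]$. All its Funk–Hecke eigenvalues have modulus at most $\kappa_*+\eta$. The matrix with entries $p(\langle x_i,x_j\rangle)/n$ equals $\Phi D\Phi^\top$. Here $D$ is diagonal with these eigenvalues, and the columns of $\sqrt n\,\Phi$ evaluate a fixed finite orthonormal family of harmonics at the $x_i$. By Hoeffding's inequality, $\Phi^\top\Phi=I+o(1)$ w.h.p. Hence $\|G-\kappa_1ZZ^\top\|\le\kappa_*+3\eta$. ∎

*Proof of Theorem 1.* The absolute row and column sums of $M-M^*$ are at most $2\gamma\lambda$. Lemma 2 therefore gives $\|\bar M-G\|\le C\gamma$ and $\|(\bar M-\kappa_1I)Z\|_F\le C\gamma$.

For small $\gamma_0$, Lemma 3 and Weyl's inequality show that every eigenvalue of $\bar M$ other than the largest $d+1$ is at most $(\kappa'+\kappa_1)/2$. Consequently,

$$\|(I-UU^\top)Z\|_F\le\frac{2}{\kappa_1-\kappa'}\|(\bar M-\kappa_1I)Z\|_F\le C\gamma .$$

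Since $Z^\top Z=I+O(\gamma)$, the matrix $U^\top Z$ is within $O(\gamma)$ of an orthogonal matrix $O$, and $\|U-ZO^\top\|_F\le C\gamma$. For a unit vector $z$, the normalization of any vector $v$ is within geodesic distance $\pi|v-z|$ of $z$. The first claim follows.

Replace every $x_i$ by $Ox_i$. This changes neither the answers nor the conclusions of Lemma 2. If an averaging step maps $v\in(\mathbb S^d)^n$ to $v^+$, then

$$\rho(v_i^+,x_i)\le C\gamma+\frac C\lambda\sum_jN_{ij}\,\rho(v_j,x_j).\tag{2}$$

Indeed, $\sum_jM_{ij}v_j=\sum_jM^*_{ij}x_j+\sum_j(M-M^*)_{ij}x_j+\sum_jM_{ij}(v_j-x_j)$, and $|M_{ij}|\le N_{ij}$.

Let $g_j=\rho(y_j^0,x_j)$. The mean $\bar g$ of these entries is at most $C\gamma$, and Lemma 2 gives $|Ng/\lambda-\bar g\mathbf 1|\le C\gamma^2\sqrt n$. So $(Ng)_i/\lambda>\bar g+\gamma$ for at most $C\gamma^2n\le\gamma n/30$ items. Now apply (2). ∎

### 4.2 Uniform Accuracy of the Algorithm

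**Theorem 4 (Uniform Accuracy).** *W.h.p., the output $\hat y$ of the method satisfies $\Delta(\hat y,x)\le C\gamma K^d$ for triplets and $\Delta(\hat y,x)\le C\gamma e^{CK}$ for quadruples.*

The proof follows the set of items that have not yet been located. Lemma 5 shows that this set shrinks by a factor $\lambda^{1/4}$ in every round. Lemmas 6 and 7 show that, for triplets, the error of the other items grows only polynomially in the number of rounds.

**Definition of Notations**

- For $S\subset[n]$, the set $\Gamma(S)$ consists of the items $i$ such that more than $\gamma\lambda$ asked comparisons begin with $i$ and have an item of $S$ in another position.
- The error thresholds are $s_m=C_1\gamma m^d$, where $C_1\ge\max\{8,2C_0+1\}$ is chosen in Lemma 7.

**Lemma 5 (Shrinking of Exceptional Sets).** *W.h.p., every $S$ with $|S|\le\gamma n/30$ satisfies $|\Gamma(S)|\le\lambda^{-1/4}|S|$.*

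*Proof.* Fix $S$ of size $m\ge1$ and a set $S'$ of size $t=\lfloor\lambda^{-1/4}m\rfloor+1$. Count the asked comparisons that begin in $S'$ and meet $S$ in another position. This count is binomial with mean at most $3tm\lambda/n\le\gamma\lambda t/10$. Hence

$$\Pr[S'\subset\Gamma(S)]\le(e/10)^{\gamma\lambda t}\le e^{-\gamma\lambda t}.$$

There are at most $n^{m+t}\le\exp(2\lambda^{1/4}t\log n)$ choices of $(S,S')$. Since $\gamma\lambda\ge\sqrt{\lambda\log n}\ge\lambda^{1/4}\log^{5/4}n$, a union bound over these choices and over $m$ finishes the proof. ∎

**Lemma 6 (Nearly Collinear Triplets).** *Let $o,v\in\mathbb S^d$ and $t=\rho(o,v)$. Let $0\le s<t$ with $s\le1/6$. For independent uniform $z,z'$,*

$$\Pr\big[\rho(o,z)<\rho(o,z')\ \text{ and }\ \rho(v,z)>\rho(v,z')+2s\big]\ge c\,t\,(1-s/t)^d .$$

*Proof.* If $t\ge\pi/6$, the event holds whenever $\rho(z,o)\le t/8$ and $\rho(z',v)\le t/8$. This has probability at least $c$.

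Let $t<\pi/6$ and $\delta=1-s/t$. Let $a,a'$ be the distances of $z,z'$ from $o$, and let $\theta,\theta'$ be their angles at $o$ with the direction of $v$. Consider the event

$$a\in[\pi/3,\pi/2],\qquad a<a'<a+\delta t,\qquad \pi-\theta\le\sqrt{\delta/2},\qquad\theta'\le\sqrt{\delta/2}.$$

Its probability is at least $c\,\delta t\cdot\delta^{d-1}$. The spherical law of cosines gives

$$\begin{aligned}\cos\rho(v,z)&=\cos(a+t)+\sin a\sin t\,(1+\cos\theta),\\ \cos\rho(v,z')&=\cos(a'-t)-\sin a'\sin t\,(1-\cos\theta').\end{aligned}$$

Both correction terms are at most $\delta t/4$. The numbers $\rho(v,z)$, $\rho(v,z')$, $a+t$ and $a'-t$ lie in $[\pi/6,5\pi/6]$, where the sine is at least $1/2$. Therefore $\rho(v,z)\ge a+t-\delta t/2$ and $\rho(v,z')\le a'-t+\delta t/2$. The difference exceeds $2t-2\delta t=2s$. ∎

**Lemma 7 (Witnesses).** *Let $C_1$ be a sufficiently large constant, and suppose $s_{L+1}\le1/6$. W.h.p. the following holds for every item $i$, every $1\le m\le L$, and every $v\in\mathbb S^d$ with $\rho(v,x_i)>s_{m+1}$. More than $4\gamma\lambda$ asked triplets $(i,j,k)$ satisfy*

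$$\rho(x_i,x_j)<\rho(x_i,x_k),\qquad\rho(v,x_j)>\rho(v,x_k)+2s_m+4\gamma .\tag{3}$$

*Proof.* By rounding $v$ to $\mathcal N$, it suffices to treat $v\in\mathcal N$ with $t=\rho(v,x_i)\ge s_{m+1}-\gamma$, with $6\gamma$ in place of $4\gamma$ in (3). Condition on $x_i$ and apply Lemma 6 with $s=s_m+3\gamma$. Its bound increases with $t$. At $t=s_{m+1}-\gamma$ we have $t-s\ge C_1\gamma m^{d-1}/2$ and $t\le C_1\gamma(2m)^d$. So each pair $(j,k)$ qualifies with probability at least

$$c\,(t-s)^d/t^{d-1}\ge c\,2^{-d^2}C_1\gamma .$$

By McDiarmid's inequality, the fraction of qualifying pairs is within $C\gamma$ of its mean, except with probability $n^{-d-4}$. This $C$ does not depend on $C_1$. For large $C_1$, at least $8\gamma n^2$ pairs therefore qualify. By the Chernoff bound, more than $4\gamma\lambda$ of them are asked, except with probability $e^{-\gamma\lambda}\le e^{-\log^2n}$. There are at most $n^{d+2}$ choices of $(i,m,v)$. ∎

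*Proof of Theorem 4.* Since $\Delta\le\pi$, we may assume $\gamma\le\gamma_0$, and for triplets also $s_{L+1}\le1/6$. The conclusions of Lemmas 2, 5 and 7 are invariant under orthogonal maps, so we may take $O=I$ in Theorem 1. Let $S_1$ be the exceptional set of that theorem, and let $S_{m+1}=\Gamma(S_m)$. By Lemma 5, $|S_{L+1}|<n\lambda^{-L/4}\le1$. Hence $S_{L+1}$ is empty.

*Quadruples.* Suppose that all items outside $S_m$ have error at most $s$, where $s\ge\gamma$. By (2), after an averaging step every item outside $S_{m+1}$ has error at most $C\gamma+C(2s+\pi\gamma)\le C's$. Applying this $L$ times proves the claim.

*Triplets.* Call $i$ *$s$-located* if all of $F_i$ lies within $s$ of $x_i$ and some point of $F_i$ lies within $\gamma$ of $x_i$. Initially every item outside $S_1$ is $s_1$-located.

Suppose that every item outside $S_m$ is $s_m$-located, and let $i\notin S_{m+1}$. Call an asked triplet with anchor $i$ *spoiled* if it is flawed or has an item of $S_m$ in another position. At most $2\gamma\lambda$ triplets are spoiled.

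Let $v\in\mathcal N$ be within $\gamma$ of $x_i$. An unspoiled triplet with nearer item $j$ and farther item $k$ satisfies

$$\min_{z\in F_j}\rho(v,z)\le\rho(x_i,x_j)+2\gamma\le\rho(x_i,x_k)+2\gamma\le\max_{z\in F_k}\rho(v,z)+4\gamma .$$

It does not reject $v$, so $v$ belongs to the new $F_i$.

Now let $\rho(v,x_i)>s_{m+1}$. By Lemma 7, more than $2\gamma\lambda$ unspoiled triplets satisfy (3). Each of them rejects $v$, because

$$\min_{z\in F_j}\rho(v,z)\ge\rho(v,x_j)-s_m>\rho(v,x_k)+s_m+4\gamma\ge\max_{z\in F_k}\rho(v,z)+4\gamma .$$

Thus $i$ is $s_{m+1}$-located after the round. After $L$ rounds every item is $s_{L+1}$-located, and $s_{L+1}\le C_1\gamma(6K)^d$. ∎

### 4.3 Lower Bounds for All Embedding Rules

This part assumes neither (1) nor $\lambda\le n$.

**Theorem 8 (Lower Bounds).** *If $\gamma\lambda\ge24\log n$, then $\mathrm{Err}_3\ge c\min\{1,\gamma K^d\}$. If also $d\ge2$, then $\mathrm{Err}_4\ge c\min\{1,\gamma e^{cK}\}$.*

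The main step concerns a single comparison. When one item moves, we move the others by less, keep their joint law uniform, and rarely change the answer. Fix a position in the tuple. Let $\sigma(o;z)$ be the true answer when $o\in\mathbb S^d$ occupies that position and $z\in(\mathbb S^d)^{r-1}$ fills the others.

**Lemma 9 (Transport).** *Let $\rho(o,o')=s\le1$, $\delta\in(0,1]$ and $\zeta>0$. There is a measure-preserving map $T$ of $(\mathbb S^d)^{r-1}$ that moves each coordinate by at most $(1-\delta)s$ and satisfies, for uniform $z$,*

$$\Pr[\sigma(o;z)\ne\sigma(o';Tz)]\le\zeta+\begin{cases}Cs\delta&\text{in all cases},\\ Cs\delta^d&\text{if }r=3,\\ 0&\text{if }r=4,\ d\ge2,\ \delta=1/3.\end{cases}$$

**Definition of Notations**

- Let $u$ be a unit tangent vector at $o$ pointing toward $o'$. Let $A=uo^\top-ou^\top$, so that $e^{sA}o=o'$.
- Let $a,b$ be the two distances being compared. Up to relabeling there are three cases. In each, $a$ and $b$ are independent with density proportional to $\sin^{d-1}$ on $[0,\pi]$.
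  - Quadruple: $a=\rho(o,z_1)$ and $b=\rho(z_2,z_3)$.
  - Triplet anchored at $o$: $a=\rho(o,z_1)$ and $b=\rho(o,z_2)$.
  - Triplet anchored at $z_1$: $a=\rho(o,z_1)$ and $b=\rho(z_1,z_2)$.
- For a tangent vector field $V=(V_j)$ on $(\mathbb S^d)^{r-1}$, let $D_V$ be the rate of change of $a-b$ when $o$ has velocity $u$ and each $z_j$ has velocity $V_j$. The *leakage* of $V$ is
$$\operatorname{leak}(V)=\limsup_{\eta\downarrow0}\ \eta^{-1}\,\mathbb E\big[|D_V|\,\mathbf 1\{|a-b|\le\eta\}\big].$$
- A bounded measurable field is *divergence-free* if $\mathbb E\langle V,\nabla\varphi\rangle=0$ for all smooth $\varphi$.
- Let $w(\cdot)$ be the Euclidean distance to the plane $\operatorname{span}(o,u)$. For triplets, let $W^2=w(z_1)^2+w(z_2)^2$.

**Lemma 10 (From Fields to Maps).** *Let $V$ be divergence-free with $|V_j|\le1-\delta$ for all $j$. Then there is a measure-preserving map $T$ that moves each coordinate by at most $(1-\delta)s$ and satisfies $\Pr[\sigma(o;z)\ne\sigma(o';Tz)]\le s\operatorname{leak}(V)+\zeta$.*

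*Proof.* Choose $\eta$ so that $\Pr[|a-b|\le\eta]\le\zeta/3$ and the expression defining the leakage is at most $\operatorname{leak}(V)+\zeta/3$. Average the push-forwards of $V$ under $\mathrm{SO}(d+1)^{r-1}$ against a smooth probability density concentrated near the identity. The result $\tilde V$ is smooth and divergence-free, obeys the same norm bounds, and can be made arbitrarily close to $V$ in $L^1$. We may thus assume

$$\eta^{-1}\,\mathbb E\big[|D_{\tilde V}|\,\mathbf 1\{|a-b|\le\eta\}\big]\le\operatorname{leak}(V)+2\zeta/3 .\tag{4}$$

For $0\le t\le s$, let $o(t)=e^{tA}o$ and solve $\dot z=e^{tA}\tilde V(e^{-tA}z)$, with rotations acting on every coordinate. Set $Tz(0)=z(s)$. This flow preserves the uniform measure, and each coordinate has speed at most $1-\delta$.

Let $\psi$ be $(a-b)/\eta$ truncated to $[-1,1]$. It is Lipschitz along trajectories. By rotation invariance, $\mathbb E|\dot\psi|$ equals the left side of (4) at almost every time. If the answer changes and initially $|a-b|>\eta$, then $\psi$ changes by at least one. Markov's inequality proves the claim. ∎

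A single field serves for all pairs $(o,u)$ after conjugation by an orthogonal matrix. Hence $T$ can be chosen to depend measurably on $(o,o')$.

**Lemma 11 (Fields without Leakage).** *Let $d\ge2$. In each of the three cases there is a divergence-free field $V$ with zero leakage. For quadruples it satisfies $|V_j|\le2/3$. For triplets it satisfies $|V_j|\le1-c_1W^2$.*

*Proof.* We first collect some identities. Write a point $z\ne\pm o$ as $z=\cos a\;o+\sin a\;\omega$, with $\omega\perp o$ a unit vector, and let $\cos\theta=\langle u,\omega\rangle$. Define the tangent fields

$$\nu(z)=-\sin a\;o+\cos a\;\omega,\qquad\Theta(z)=u-\cos\theta\;\omega .$$

They are orthogonal, with $|\nu|=1$ and $|\Theta|=\sin\theta$. Moreover $Az=\cos\theta\,\nu+\cos a\,\Theta$ and $w(z)=\sin a\sin\theta$. The field $\Theta$ preserves $a$, the field $\nu$ preserves $\omega$, and in polar coordinates

$$\operatorname{div}(\varphi(a)\nu)=\varphi'(a)+(d-1)\cot a\;\varphi(a),\qquad\operatorname{div}\Theta=-\frac{(d-1)\cos\theta}{\sin a}.\tag{5}$$

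For $a,b\in(0,\pi)$, put

$$h=\frac{\sin a\sin b}{1-\cos a\cos b},\qquad\mu=\frac{\sin a}{d-1}\big(\partial_bh+(d-1)\cot b\;h\big),\qquad q(a,b)=\frac{2\cos a-\mu}{3}.$$

The function $h$ is symmetric and continuous, takes values in $[0,1]$, and equals one when $a=b$. By dominated convergence, any field with $|D_V|\le1-h$ has zero leakage.

We claim that $|q|\le2/3$. Let $\beta=1/(d-1)\le1$ and $\xi=(\cos b-\cos a)/(1-\cos a\cos b)\in[-1,1]$. Direct computation gives

$$\sin a\;\partial_bh=\xi(1+\xi\cos a),\qquad\sin a\cot b\;h=\xi+\cos a .$$

Hence $3q=(1-\beta\xi^2)\cos a-(1+\beta)\xi$, and

$$|3q|\le1-\beta\xi^2+(1+\beta)|\xi|=2-(1-|\xi|)(1-\beta|\xi|)\le2 .$$

The fields below are bounded, and they are smooth outside $\{\sin a\sin b=0\}$. That set is a finite union of submanifolds of codimension $d\ge2$. Cutting a test function off in its $\tau$-neighborhood costs $O(\tau^{d-1})$. It therefore suffices to check the divergence at smooth points.

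*Quadruple.* Let $\theta,\nu,\Theta$ refer to $z_1$, and let $\nu'$ be the unit tangent at $z_2$ pointing away from $z_3$. Set

$$V_1=\tfrac23\cos\theta\,\nu+q\,\Theta=\tfrac23Az_1-\tfrac13\mu\,\Theta,\qquad V_2=-\tfrac13h\cos\theta\,\nu',\qquad V_3=0 .\tag{6}$$

The rotation field $Az_1$ has no divergence. By (5), the divergence of $V_1$ in $z_1$ is $\frac13\cos\theta\,(\partial_bh+(d-1)\cot b\;h)$, and the divergence of $V_2$ in $z_2$ is its negative. The motion of $o$ changes $a$ at rate $-\cos\theta$, so $D_V=-\frac13(1-h)\cos\theta$. Finally, $|V_1|\le2/3$ and $|V_2|\le1/3$.

*Triplet anchored at $o$.* Let $\theta_1,\theta_2$ be the angles of $z_1,z_2$. Take (6) with $o$ in place of $z_3$, and add the same field with $z_1$ and $z_2$ interchanged:

$$\begin{aligned}V_1&=\big(\tfrac23\cos\theta_1-\tfrac13h\cos\theta_2\big)\nu(z_1)+q(a,b)\,\Theta(z_1),\\ V_2&=\big(\tfrac23\cos\theta_2-\tfrac13h\cos\theta_1\big)\nu(z_2)+q(b,a)\,\Theta(z_2).\end{aligned}$$

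This sum is divergence-free, and $D_V=\frac13(1-h)(\cos\theta_2-\cos\theta_1)$. By convexity of the square,

$$|V_1|^2\le\tfrac23\cos^2\theta_1+\tfrac13\cos^2\theta_2+\tfrac49\sin^2\theta_1=1-\tfrac29\sin^2\theta_1-\tfrac13\sin^2\theta_2\le1-\tfrac29W^2 .$$

The same bound holds for $V_2$.

*Triplet anchored at $z_1$.* For a tangent field $Y=Y(z_1)$, define its lift

$$\hat Y=\big(Y,\ \langle z_1,z_2\rangle Y-\langle Y,z_2\rangle z_1\big).$$

The lift preserves $b$. For fixed $z_1$ its second component is a rotation field, so $\operatorname{div}\hat Y=\operatorname{div}Y$. Let $\nu'$ be the unit tangent at $z_2$ pointing away from $z_1$, and set

$$V=\tfrac23\,\widehat{Az_1}-\tfrac13\mu\,\hat\Theta-\tfrac13h\cos\theta\,(0,\nu').$$

Since $\hat\Theta$ preserves both $a$ and $b$, the divergence and $D_V$ are exactly as in the quadruple case. The component $V_1$ is the one in (6), so $|V_1|\le2/3\le1-W^2/6$. If $P$ is the orthogonal projection onto $\operatorname{span}(z_1,V_1)$, then

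$$|V_2|\le\tfrac23|Pz_2|+\tfrac13|\cos\theta| .$$

If $\sin\theta\ge w(z_2)/6$, then $W^2\le37\sin^2\theta$ and $|V_2|\le1-\frac16\sin^2\theta$, which suffices.

Otherwise $\sin\theta<1/6$, so $|V_1|\ge0.65$. Since $w(z_1)\le\sin\theta$ and $w(V_1)\le\frac43\sin\theta$, we have $w(Pz_2)\le3\sin\theta\le w(z_2)/2$. Hence $|z_2-Pz_2|\ge w(z_2)/2$, and $|Pz_2|\le1-w(z_2)^2/8$. In this case $W^2\le2w(z_2)^2$, which again suffices. ∎

*Proof of Lemma 9.* Let $R=(Az_j)_j$. A common rotation preserves distances, so $D_R=0$. Also $|D_0|\le2$, and $D_V$ is affine in $V$. The field $(1-\delta)R$ therefore has leakage at most $C\delta$, and Lemma 10 gives the first bound. The third bound follows from Lemmas 10 and 11.

The second bound follows from the first when $d=1$ or $\delta>1/2$. In the remaining case, take $V$ from Lemma 11, put $\tau^2=2\delta/c_1$, and define

$$V'=(1-\delta)V+\delta\,\mathbf 1\{W>\tau\}R .$$

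The flow of $R$ preserves $W$, so $V'$ is divergence-free. On $\{W\le\tau\}$ we have $|V'_j|\le1-\delta$. Elsewhere $|V'_j|\le(1-\delta)(1-2\delta)+\delta\le1-\delta$. Moreover,

$$|D_{V'}|\le|D_V|+2\delta\,\mathbf 1\{W\le\tau\}.$$

It remains to bound $\Pr[W\le\tau,\ |a-b|\le\eta]$. We have $\Pr[w(z_1)\le\tau]\le C\tau^{d-1}$. Condition on such a $z_1$. Then $a$ is fixed, and $b$ is the distance from $z_2$ to the anchor, which lies within $\tau$ of $\operatorname{span}(o,u)$. The part of the sphere where $w\le\tau$ therefore lies within $C\tau$ of a two-dimensional subspace containing the anchor.

Given $b$, the point $z_2$ is that close to the subspace with probability at most $(C\tau/\sin b)^{d-1}$. Since $b$ has density at most $C\sin^{d-1}b$,

$$\Pr[W\le\tau,\ |a-b|\le\eta]\le C\tau^{2d-2}\eta\le C'\delta^{d-1}\eta .$$

Thus $\operatorname{leak}(V')\le C\delta^d$, and Lemma 10 applies. ∎

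*Proof of Theorem 8.* We construct a second configuration $x'$ with the following properties, for a suitable $t_0\le1$.

- Given $H$, the points $x'_i$ are independent and uniform.
- We have $\rho(x_1,x'_1)=t_0$, and a set of at least $n/2$ items determined by $H$ does not move.
- With probability at least $3/4$, every item belongs to at most $\gamma\lambda$ asked comparisons on which $x$ and $x'$ disagree.

These properties imply $\mathrm{Err}_r\ge ct_0$, as follows. With probability $1-o(1)$, every point of the sphere is within $1/2$ of an unmoved item. If $O$ attains $\Delta(x',x)=\epsilon$, then $\|O-I\|\le\epsilon+\|O-I\|/2$. Hence $t_0\le\epsilon+\pi\epsilon$, and $\Delta(x',x)\ge t_0/5$.

Consider two adversaries. The first reports truthfully. The second draws $x'$ and reports its answers whenever the budget permits, and otherwise reports truthfully. Let $y$ be the output of a rule on the answers of $x'$. Since $(x',H)$ has the law of $(x,H)$, the risk under the first adversary is $\mathbb E\Delta(y,x')$. The risk under the second is at least $\mathbb E[\Delta(y,x);\ \text{the budget permits}]$. By the triangle inequality, the two risks sum to at least $(3/4-o(1))t_0/5$.

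In both constructions below, $x'_1$ is obtained by moving $x_1$ a distance $t_0$ in a uniformly random direction, so it is uniform.

*The case $K<10$.* Let $t_0=c_2\gamma$ and move no other item. Every changed comparison contains item 1. By Lemma 9 with $\delta=1$, their expected number is at most $Cc_2\gamma\lambda$. For small $c_2$, Markov's inequality gives the third property. Since $K$ is bounded, the theorem follows.

*The case $K\ge10$.* Let $L'=\lfloor K/10\rfloor$. W.h.p. every item belongs to at most $8\lambda$ asked comparisons. Explore $H$ breadth first from item 1, exposing the comparisons of all items at distance at most $L'$. While the degree bound holds, at most $B=(25\lambda)^{L'+1}\le n^{1/5+o(1)}$ items are seen.

Say that the exploration fails at an item if a newly found comparison contains another item already seen, or if two newly found comparisons share a second item. This has conditional probability at most $C(B\lambda+\lambda^2)/n$. Since $\lambda\le n^{1/10}$, the total failure probability is $o(1)$. If the exploration or the degree bound fails, move only item 1. Otherwise the explored comparisons form a tree, in which each comparison has one parent item and $r-1$ new child items.

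For $0\le k\le\ell$, define

$$t_k=c_2\gamma(\ell+1-k)^d\ \text{ for triplets},\qquad t_k=c_2\gamma(3/2)^{\ell-k}\ \text{ for quadruples}.$$

Set $t_{\ell+1}=0$ and $\delta_k=1-t_{k+1}/t_k$. Choose $\ell$ to be the largest integer at most $L'$ for which $t_0\le1$. Then $t_0\ge c\min\{1,\gamma K^d\}$ for triplets, and $t_0\ge c\min\{1,\gamma e^{cK}\}$ for quadruples.

Process the comparisons in breadth-first order. If a comparison has parent $i$ at depth $k\le\ell$, move its children by the map of Lemma 9 for $(o,o')=(x_i,x'_i)$, with $\delta=\delta_k$ and $\zeta=\gamma/64$. Leave all remaining items fixed. By induction, items at depth $k$ move by at most $t_k$.

Given everything revealed earlier, each new block of children is uniform, and so is its image. This proves the first property. The second holds because at most $B$ items move.

For triplets, $\delta_k\le d/(\ell+1-k)$, so $t_k\delta_k^d\le c_2d^d\gamma$. For quadruples, $\delta_k=1/3$ when $k<\ell$, and $t_\ell\delta_\ell=c_2\gamma$. For small $c_2$, Lemma 9 thus shows that each processed comparison changes its answer with probability at most $\gamma/32$, given the two positions of its parent. Given those positions, the comparisons with the same parent are independent.

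An item is the parent in at most $8\lambda$ comparisons. By the Chernoff bound, more than $\gamma\lambda/2$ of them change with probability at most $e^{-\gamma\lambda/12}\le n^{-2}$. An item is a child in at most one processed comparison, and unprocessed comparisons contain no moved item. A union bound gives the third property. ∎

**Corollary 12 (Rates).**

1. *Under (1), $\mathrm{Err}_3=\Theta(\min\{1,\gamma K^d\})$. If $d\ge2$, then $c\min\{1,\gamma e^{cK}\}\le\mathrm{Err}_4\le C\min\{1,\gamma e^{CK}\}$.*
2. *If $\lambda\ge\log^{2d+1}n$, then $\mathrm{Err}_3\to0$ if and only if $\gamma K^d\to0$.*
3. *If $d\ge2$, $\lambda\le\exp(c\sqrt{\log n})$ and $\gamma\lambda\ge24\log n$, then $\mathrm{Err}_4\ge c$.*

*Proof.* Part 1 combines Theorems 4 and 8. The failure probability $O(1/n)$ contributes only $O(\gamma)$ to the expected error.

For part 2, the right side of (1) is $o(K^{-d})$. Since $\mathrm{Err}_3$ is nondecreasing in $\gamma$, sufficiency follows from part 1. If $\gamma K^d$ is bounded below along a subsequence, then (1) eventually holds along it, and part 1 gives necessity.

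For part 3, apply Theorem 8. Its bound is constant because $\gamma e^{cK}\ge\exp(c\log n/\log\lambda-\log\lambda)\ge1$ whenever $\log^2\lambda\le c\log n$. ∎

## 5 Conclusions

Under (1), a fraction $\gamma$ of flawed comparisons displaces a typical item by $O(\gamma)$. The worst item can be displaced much further, by a factor governed by the depth $K$ of the comparison hypergraph. The factor is of order $K^d$ for triplets and, when $d\ge2$, exponential in $K$ for quadruples. It is bounded when the number of comparisons per item is polynomial in $n$.

The results concern the uniform distribution on the sphere, whose symmetry is used in both the initial embedding and the lower bound. Other distributions may have different rates. We have not determined the constant in the exponent for quadruples, or the sharp rate for flaw fractions below (1). The algorithm also takes $\gamma$ as an input, and it would be useful to remove this requirement.

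## References

- N. Alon, D. Avdiukhin, D. Elboim, O. Fischer and G. Yaroslavtsev. Optimal sample complexity of contrastive learning. *ICLR*, 2024.
- N. Alon and N. Kahale. A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing*, 1997.
- E. Araya Valdivia and Y. De Castro. Latent distance estimation for random geometric graphs. *NeurIPS*, 2019.
- E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017. arXiv:1501.02861.
- J. Chen, J. Hartline and O. Zoeter. Fair grading algorithms for randomized exams. arXiv:2304.06254, 2023.
- E. Coda and E. Arias-Castro. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852, 2026.
- J. S. Ellenberg and L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994, 2019.
- N. Ghosh, Y. Chen and Y. Yue. Landmark ordinal embedding. *NeurIPS*, 2019.
- R. Han, R. Ye, C. Tan and K. Chen. Asymptotic theory of sparse Bradley–Terry model. *Annals of Applied Probability*, 2020.
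- P. Hand, C. Lee and V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Communications on Pure and Applied Mathematics*, 2018.
- L. Jain, K. Jamieson and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.
- M. Kleindessner and U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.
- G. Simons and Y.-C. Yao. Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Annals of Statistics*, 1999.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
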